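# Sherali-Adams relaxations of the matching polytope of an expander

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mathieu and Sinclair showed that the Sherali-Adams hierarchy needs $n-2$ rounds to reach the matching polytope of the complete graph on an odd number $n$ of vertices. We ask how this number changes as the graph becomes sparser. For $D$-regular graphs of odd order whose nontrivial eigenvalues are $o(D)$ in absolute value, we show that it is $\max\{D,n/2\}+o(n)$. Thus it falls with the degree until the density reaches $1/2$, and then stops falling. For the random graph $G(n,p)$ with $p$ fixed and $n$ odd, we also prove a phase transition. With high probability, the value of the relaxation stays at $n/2-o(1)$ for $(\max\{p,1/2\}-\varepsilon)n$ rounds, and it equals the integer optimum $(n-1)/2$ after $\max\{p,1/2\}n+O(\sqrt n)$ rounds.

## 1 Introduction

**Background.** The Sherali-Adams hierarchy [18] turns the degree constraints of a graph $G$ into a decreasing sequence of relaxations $P_0(G)\supseteq P_1(G)\supseteq\cdots$ of its matching polytope $P(G)$. Write $\mathrm{LP}_k(G)$ for the maximum of $\sum_e x_e$ over $P_k(G)$, and $\mathrm{rank}(G)$ for the least $k$ with $P_k(G)=P(G)$.

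Mathieu and Sinclair [17] proved that odd cliques are the worst case, and analyzed them in detail. For odd $n$ the rank of $K_n$ is $n-2$, and $\mathrm{LP}_k(K_n)$ drops abruptly from about $n/2$ to about $(n-1)/2$ when $k$ is close to $n$.

A matching has fewer than $n/2$ edges, so it is curious that nearly $n$ rounds are needed. The explanation in [17] is that the useful multipliers consist of a matching and a star, and a star in $K_n$ is twice as large as a matching. This suggests a question. *If we thin out the clique, so that stars shrink but matchings do not, where does the threshold go?* The analysis of [17] does not answer it, because it begins by averaging over all permutations of the vertices.

**Results.** We answer the question for spectral expanders of every density. Let $A$ be the adjacency matrix of an $n$-vertex graph $G$, and let $U$ be the all-ones matrix. Call $G$ a *$(D,\lambda)$-expander* if its minimum degree is at least $D/2$ and
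$$\|A-(D/n)U\|\le\lambda$$
in operator norm. For a $D$-regular graph this says that all nontrivial eigenvalues have absolute value at most $\lambda$.

**Theorem 1.1** *There is an absolute constant $C$ with the following property. Let $G$ be a $(D,\lambda)$-expander of odd order $n$ and minimum degree $\delta$, where $\sqrt D\le\lambda\le D/C$. Then $G$ has a matching of size $(n-1)/2$, and:*

(i) *If $k\ge\max\{D,n/2\}+\lambda$ then $P_k(G)=P(G)$.*

(ii) *If $k\le\delta-2$ then $\mathrm{LP}_k(G)>(n-1)/2$.*

(iii) *If $k\le n/2-Cn/\log(D/\lambda)$ then $\mathrm{LP}_k(G)>(n-1)/2$.*

The condition $\lambda\ge\sqrt D$ is a normalization, since $\lambda$ may be increased. Together with the standard eigenvalue bounds for random graphs [8, 9], the theorem gives the following.

**Corollary 1.2** *Let $n\to\infty$ through odd values.*

(i) *If $G$ is $D$-regular and its nontrivial eigenvalues are $o(D)$ in absolute value, then $\mathrm{rank}(G)=\max\{D,n/2\}+o(n)$.*

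(ii) *If $pn/\log n\to\infty$, then with high probability $G(n,p)$ has rank $(\max\{p,1/2\}+o(1))n$.*

(iii) *For every large fixed even $D$, with high probability a random $D$-regular graph has rank between $n/2-O(n/\log D)$ and $n/2+2\sqrt D$.*

So removing half the edges of a clique at random halves the rank, while removing almost all the rest changes it by only $o(n)$. For dense graphs we show that the hierarchy makes essentially no progress before the threshold.

**Theorem 1.3** *Fix $p\in(0,1]$ and $\varepsilon>0$. Consider a sequence of graphs $G$ of odd order $n\to\infty$ such that $\|A-pU\|=O(\sqrt n)$ and all degrees are $(p+o(1))n$.*

(i) *If $k\le(\max\{p,1/2\}-\varepsilon)n$ then $\mathrm{LP}_k(G)=n/2-o(1)$.*

(ii) *If $k\ge\max\{p,1/2\}n+C'\sqrt n$, for a suitable constant $C'$, then $\mathrm{LP}_k(G)=(n-1)/2$.*

The hypotheses hold for $G(n,p)$ with high probability, and for Paley graphs. The case $p=1$ recovers the first-order location of the transition found in [17]. For sparse expanders we determine asymptotically when the gap vanishes, but we do not prove that it stays near its maximum until then.

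The upper bounds come from a derivation that fixes $j$ matching edges and then excludes a star of about $p(n-2j)$ further edges, where $p=D/n$. Its cost $j+p(n-2j)$ is largest at $j=0$ or at $j=n/2$, which accounts for the two terms in the maximum.

The main work is to show that nothing does better. For Theorem 1.1(iii) we weight each matching by a signed number depending only on how many vertices it misses. The weights are chosen so that the degree constraints evaluate to hafnians of the centered matrix $A-pU$, which are exponentially small. For Theorem 1.3 we construct feasible solutions as signed combinations of genuine distributions on matchings.

**Related work.** The lift-and-project rank of the matching polytope has mostly been studied on complete graphs. See [16, 19, 11] for the Lovász-Schrijver operators, and [12, 1, 15] for stronger systems.

The closest work on other graphs is by Austrin and Risse [2]. They show that sum-of-squares needs degree $\Omega(n/\log n)$ to refute the existence of a perfect matching in a random regular graph of odd order and sufficiently large constant degree. Biswas and Nenadov [3] extend this to spectral expanders. These results imply $\mathrm{rank}(G)=\Omega(n/\log n)$, whereas we determine the leading constant. They use topological embeddings of hard instances, and our method is different. They also concern a stronger system and equality constraints, so our theorems do not subsume them.

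Several of our tools have precedents. The signed weights are a half-line variant of Godsil's Hermite integral for counting perfect matchings [10]. Testing a proof with bounded coefficients against an approximately feasible functional follows the pseudo-measures of de Rezende, Potechin and Risse [5]. Lemma 2.2 is a version of the usual Tutte argument for pseudorandom graphs [14], and Theorem 1.1(ii) reduces to a matching preclusion bound [4]. Comparing numbers of matchings by short augmenting paths is a standard technique [13, 6].

## 2 Preliminaries

### 2.1 The Sherali-Adams hierarchy

For a vertex $v$ and disjoint edge sets $I,J$, put
$$s_v=1-\sum_{e\ni v}x_e,\qquad x_{I,J}=\prod_{e\in I}x_e\prod_{e\in J}(1-x_e).$$
The *level-$k$ constraints* are the polynomials $x_{I,J}s_v$ with $|I|+|J|\le k$ and $x_{I,J}$ with $|I|+|J|\le k+1$, reduced by $x_e^2=x_e$. The polytope $P_k(G)$ consists of the vectors $(L(x_e))_e$, where $L$ is a linear functional on multilinear polynomials of degree at most $k+1$ that has $L(1)=1$ and is nonnegative on these constraints.

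Such an $L$ vanishes on monomials that are not matchings [17, Lemma 3.2]. Indeed, if $e,e'\in I$ meet at $v$, then $x_{I\setminus e',\emptyset}\,s_v$ is minus a sum of monomials, one of which is $x_{I,\emptyset}$. We may therefore regard all polynomials as functions on the matchings of $G$.

Call a function *$k$-derivable* if it is a nonnegative combination of level-$k$ constraints. By Farkas' lemma, an affine function is nonnegative on $P_k(G)$ if and only if it is $k$-derivable.

Let $u=\sum_v s_v$, so that $u(M)=n-2|M|$ counts the vertices missed by $M$. A matching with $u(M)=1$ is *near-perfect*. For a signed measure $y$ on matchings, write $y(f)=\sum_M y(M)f(M)$. If $y(1)>0$ and $y(f)\ge0$ for every level-$k$ constraint $f$, then
$$\mathrm{LP}_k(G)\ge\frac n2-\frac{y(u)}{2y(1)}.\tag{1}$$
We always ignore constraints that vanish on all matchings. Thus $I$ is a matching, and $v\notin V(I)$ when $s_v$ is present.

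### 2.2 An upper bound for all graphs

**Proposition 2.1** *Let $G$ be any $n$-vertex graph. Suppose that every odd set $R$ of at least three vertices satisfies $(n-|R|)/2+\delta(G[R])\le k$, where $\delta(\cdot)$ denotes minimum degree. Then $P_k(G)=P(G)$.*

**Proof:** Fix an odd set $S$. For $v\in S$ put
$$s_v^S=1-\sum_{t\in S}x_{vt}=s_v+\sum_{t\notin S}x_{vt}.$$
Then $x_{I,J}s^S_v$ is $k$-derivable whenever $|I|+|J|\le k$. By Edmonds' theorem [7], it suffices to derive the blossom inequality $b_S\ge 0$, where $b_S=\sum_{v\in S}s_v^S-1$.

We show by induction on $|R|$ that $x_{I,\emptyset}b_S$ is $k$-derivable whenever $R\subseteq S$ is odd and $I$ is a perfect matching of $G[S\setminus R]$. If $|R|=1$, this function is zero. Otherwise let $v$ have minimum degree in $G[R]$, and let $J$ be its star in $G[R]$. Splitting according to which edge of $J$, if any, is used gives
$$x_{I,\emptyset}\,b_S=\sum_{e\in J}x_{I+e,\emptyset}\,b_S+\sum_{t\in R\setminus v}x_{I,J}\,s_t^S .$$
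The first sum is derivable by induction, and the second because $|I|+|J|\le k$. Now take $R=S$. $\square$

### 2.3 Matchings in expanders

From here to the end of Section 3, $G=(V,E)$ satisfies the hypotheses of Theorem 1.1, with $C$ large. Put $p=D/n$ and $W=A-pU$. For vertex sets $X,Y$ with indicator vectors $1_X,1_Y$ we have the mixing inequality
$$\big|1_X^{T}A1_Y-p|X||Y|\big|\le\lambda\sqrt{|X||Y|}.\tag{2}$$
In particular $G[X]$ has average degree at most $p|X|+\lambda$, and $|E|\le nD$.

A *trimmed subgraph* is obtained from an induced subgraph of $G$ by deleting at most $n$ edges. The next two lemmas are proved in the Appendix.

**Lemma 2.2** *A trimmed subgraph with minimum degree greater than $26\lambda$ has a matching that misses at most one of its vertices.*

**Lemma 2.3** *There is a set $R\subseteq V$ of even size, with $|R|\le150\lambda n/D+1$, such that every even set containing $R$ induces a graph with a perfect matching.*

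## 3 A signed count of matchings

Our goal in this section is Theorem 1.1. We attach a number $Z$ to each odd vertex set and show that a low-level derivation of its blossom inequality makes this number exponentially small. An inversion formula then shows that these numbers cannot all be small.

Let $B$ be a symmetric matrix. For a matching $M$ of the complete graph on its index set, put $B_M=\prod_{ab\in M}B_{ab}$. For an even set $T$, the hafnian $\mathrm{haf}(B,T)$ is the sum of $B_M$ over the perfect matchings of $T$, with $\mathrm{haf}(B,\emptyset)=1$.

**Definition 1** *Put $c_{2j+1}=(-p)^j(2j-1)!!$, so that $c_1=1$. For an odd set $S$, let*
$$Z(B,S)=\sum_{M}c_{|S|-2|M|}\,B_M,$$
*where $M$ ranges over all matchings on $S$. For a subgraph $H$ of odd order with adjacency matrix $A_H$, write $Z(H)=Z(A_H,V(H))$.*

Expanding $(B+B')_M$ and grouping terms by the set $T$ covered by $B'$-factors gives
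$$Z(B+B',S)=\sum_{T\subseteq S,\ |T|\text{ even}}\mathrm{haf}(B',T)\,Z(B,S\setminus T).\tag{3}$$
The same identity holds for hafnians. Since $\mathrm{haf}(-pU,T)=c_{|T|+1}$, its hafnian version shows that for each $v\in S$,
$$\sum_{M:\,v\notin V(M)}c_{|S|-2|M|}\,B_M=\mathrm{haf}(B-pU,S\setminus v).\tag{4}$$
Adding the matchings that cover $v$, we get
$$Z(B,S)=\mathrm{haf}(B-pU,S\setminus v)+\sum_{t\in S\setminus v}B_{vt}\,Z(B,S\setminus\{v,t\}).\tag{5}$$
For $B=pU$ and $|S|=2d+1$, induction using (5) gives
$$Z(pU,S)=(2p)^d\,d!.\tag{6}$$

Equation (5) is the recurrence for counting perfect matchings, with an error term. On an expander the error is small.

**Lemma 3.1** *Let $|T|=2d$. Then $|\mathrm{haf}(\pm W,T)|\le(3\lambda)^d$. If $H$ is a trimmed subgraph and $T\subseteq V(H)$, then $|\mathrm{haf}(A_H-pU,T)|\le2^n(3\lambda)^d$.*

**Proof:** Let $W_T$ be the principal submatrix on $T$. The hafnian of $W_T$ is the coefficient of $\prod_{v\in T}z_v$ in $\exp(z^TW_Tz/2)$. On the torus $|z_v|=\lambda^{-1/2}$ we have $|z^TW_Tz/2|\le d$. Cauchy's estimate therefore bounds the coefficient by $\lambda^d\exp(d)\le(3\lambda)^d$.

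Let $J$ be the set of deleted edges. On $V(H)$ we have $A_H-pU=W-A_J$. Hence the second hafnian is the sum of $(-1)^{|M|}\mathrm{haf}(W,T\setminus V(M))$ over the matchings $M\subseteq J$ inside $T$. There are at most $2^n$ of these. $\square$

**Lemma 3.2** *If a trimmed subgraph $H$ on $2d+1$ vertices has no near-perfect matching, then $|Z(H)|\le2^n(30\lambda)^d$.*

**Proof:** We use induction on $d$. The case $d=0$ is vacuous. By Lemma 2.2, some vertex $v$ has degree at most $26\lambda$ in $H$. For each neighbor $t$ of $v$, the graph $H-v-t$ has no near-perfect matching. By (5) and Lemma 3.1,
$$|Z(H)|\le2^n(3\lambda)^d+26\lambda\cdot2^n(30\lambda)^{d-1}\le2^n(30\lambda)^d.\qquad\square$$

**Proposition 3.3** *Let $|S|=2d+1$ and $k<n$. Suppose that $u-1$ is $k$-derivable in the graph $G[S]$. Then, for an absolute constant $C_1$,*
$$|Z(A,S)|\le C_1^{\,n}\,\lambda^d\,(D/\lambda)^{k+1}.$$

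**Proof:** We work in $G[S]$. Write $u-1=\sum_f\gamma_ff$, with level-$k$ constraints $f$ and coefficients $\gamma_f>0$. Let $I(f)$ be the set $I$ of the constraint $f$. This identity has two consequences.

First, every $f$ that occurs vanishes on all near-perfect matchings, because $u-1$ does.

Second, $f$ takes the value $1$ at the matching $I(f)$. Evaluating the identity at a matching $I$ therefore gives
$$\sum_{f:\,I(f)=I}\gamma_f\le n.\tag{7}$$

Let $y(M)=c_{u(M)}$, so that $y(1)=Z(A,S)$. Consider a constraint $f$ that occurs, with edge sets $I,J$, and let $H=G[S]-V(I)-J$. This is a trimmed subgraph on $2(d-|I|)+1$ vertices.

- If $f=x_{I,J}s_v$, then $y(f)=\mathrm{haf}(A_H-pU,V(H)\setminus v)$ by (4).
- If $f=x_{I,J}$, then $y(f)=Z(H)$. By the first consequence above, $H$ has no near-perfect matching.

In both cases Lemmas 3.1 and 3.2 give $|y(f)|\le2^n(30\lambda)^{d-|I|}$. There are at most $(nD)^i/i!$ matchings of size $i$. Hence, by (7),
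$$|y(u-1)|\le n2^n\sum_{i\le k+1}\frac{(nD)^i}{i!}(30\lambda)^{d-i}\le n\,2^n3^n30^d\,\lambda^d(D/\lambda)^{k+1}.$$
Also $|y(u)|\le\sum_v|y(s_v)|\le n(3\lambda)^d$, by (4) and Lemma 3.1. The claim follows from $y(1)=y(u)-y(u-1)$. $\square$

**Proof of Theorem 1.1:** Lemma 2.2 provides a near-perfect matching of $G$.

(i) By (2), a set $R$ of size $r$ satisfies
$$\frac{n-r}2+\delta(G[R])\le\frac{n-r}2+\frac{Dr}n+\lambda\le\max\{D,n/2\}+\lambda.$$
Now apply Proposition 2.1.

For the other two parts, suppose that $\mathrm{LP}_k(G)=(n-1)/2$. Then $u-1$ is $k$-derivable in $G$.

(ii) Let $k\le\delta-2$. Since $u-1$ is positive at the empty matching, the derivation uses a constraint $f$ with $I(f)=\emptyset$. This constraint must vanish on all near-perfect matchings.

To reach a contradiction, it suffices to show that $H=G-v-J$ has a perfect matching for every vertex $v$ and every set $J$ of at most $\delta-2$ edges. This also covers $f=x_{\emptyset,J}$ with $|J|=\delta-1$: take $v$ to be an endpoint of an edge of $J$ and discard that edge.

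All degrees in $H$ are positive, and any two of them sum to at least $2(\delta-1)-(|J|+1)\ge\delta-1$. Match a vertex of minimum degree to one of its neighbors, and remove both. The remaining graph has even order and minimum degree at least $(\delta-1)/2-2>26\lambda$. It has a perfect matching by Lemma 2.2.

(iii) We may assume $k<n$. Take $R$ from Lemma 2.3, and put $V'=V\setminus R$ and $|V'|=2d+1$. For each odd $S\subseteq V'$, the graph $G[V\setminus S]$ has a perfect matching $M_0$. Restrict the derivation to the matchings $M_0\cup M$ with $M$ inside $S$. Each constraint becomes zero or a level-$k$ constraint of $G[S]$, so $u-1$ is $k$-derivable in $G[S]$.

Proposition 3.3 thus applies to every odd subset of $V'$. Now use $pU=A-W$ in (3), together with (6) and Lemma 3.1:
$$(2p)^dd!=\sum_{T\subseteq V',\ |T|\text{ even}}\mathrm{haf}(-W,T)\,Z(A,V'\setminus T)\le2^n3^dC_1^{\,n}\,\lambda^d(D/\lambda)^{k+1}.$$
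Since $d\ge n/4$, the left side is at least $(2pd/3)^d\ge(D/6)^d$. Hence $(D/\lambda)^{d-k-1}\le C_2^{\,n}$ for an absolute constant $C_2$, and so
$$k\ge\frac n2-\frac{75\lambda n}{D}-2-\frac{n\log C_2}{\log(D/\lambda)}>\frac n2-\frac{Cn}{\log(D/\lambda)}.\qquad\square$$

**Remark:** If $G$ is $D$-regular, then $G[R]$ has average degree at most $Dr/n+\lambda(1-r/n)$. The proof of (i) then works for $k\ge\max\{D,n/2+\lambda\}$. So for regular graphs as in Theorem 1.1 with $D\ge n/2+\lambda$, the rank is either $D-1$ or $D$.

## 4 The phase transition

In this section $G$ satisfies the hypotheses of Theorem 1.3, and we may assume $\varepsilon<\max\{p,1/2\}$. For large $n$ it is a $(pn,O(\sqrt n))$-expander, so the earlier results apply.

Call a trimmed subgraph *$\eta$-full* if its minimum degree is at least $\eta n$. Let $N_j(H)$ be the number of matchings of $H$ that miss exactly $j$ vertices.

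If a trimmed subgraph $H$ has $w$ vertices and adjacency matrix $F$, then $\|F-pU\|=O(\sqrt n)$. This is because the deleted edges contribute Frobenius norm at most $\sqrt{2n}$. Applying $F-pU$ to the all-ones vector gives
$$\sum_{a\in V(H)}(\deg_Ha-pw)^2=O(n^2).\tag{8}$$

We need the following estimates, which are proved in the Appendix.

**Lemma 4.1** *Fix $\eta>0$ and an integer $j\ge0$, and put $K=2/(p\eta^2)$. For large $n$, uniformly over $\eta$-full graphs $H$ with $w\equiv j\pmod 2$ vertices, we have $N_j(H)>0$ and:*

(i) *$N_j(H-a-b)\le(K/n)\,N_j(H)$ for all distinct vertices $a,b$.*

(ii) *$N_{j+2}(H)=(1+o(1))\dfrac{w}{p(j+1)(j+2)}\,N_j(H)$.*

(iii) *If $w$ is odd, then $N_1(H)=(1+o(1))\dfrac{\deg_Hv}{p}\,N_0(H-v)$ for every vertex $v$.*

The two terms of the threshold need different solutions. The first extrapolates from matchings that miss $1,3,5,\dots$ vertices to fictitious matchings that miss almost none.

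**Proposition 4.2** *If $k\le(1/2-\varepsilon)n$ then $\mathrm{LP}_k(G)=n/2-o(1)$.*

**Proof:** For a level-$k$ constraint with edge sets $I,J$, the graph $H=G-V(I)-J$ has at least $2\varepsilon n-2$ vertices. By (8), at most $K_1$ of them have degree below $p\varepsilon n$, where $K_1$ is a constant independent of the constraint.

Fix $\sigma>0$. Choose an odd polynomial $Q(\xi)=\sum_j\beta_j\xi^j$ such that
$$Q^{(t)}>0\ \text{ on }[\sqrt\varepsilon,1]\ \text{ for }0\le t\le K_1+1,\qquad Q'(1)\le2\sigma Q(1).$$
To obtain $Q$, extend $\exp(\sigma\xi)$ from $[\sqrt\varepsilon,1]$ to a smooth odd function on $[-1,1]$. Approximate it by a polynomial in the $C^{K_1+1}$ norm, and take the odd part. Define
$$y(M)=\beta_j\,j!\,(p/n)^{j/2},\qquad\text{where }j=u(M).$$

Consider a constraint $f$. Let $X$ consist of the vertices of degree below $p\varepsilon n$ in $H$, together with $v$ if $f$ contains $s_v$. Partition the matchings on which $f=1$ according to their edges that meet $X$. It suffices to show that each class has positive measure.

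In a given class, some number $t\le K_1+1$ of vertices of $X$ are missed. The rest of the matching is an arbitrary matching of a graph $H'$, obtained from $H$ by removing at most $2|X|$ vertices. So $H'$ is $(p\varepsilon/2)$-full and has $w\ge\varepsilon n$ vertices.

By Lemma 4.1(ii) there is a number $\gamma=\gamma(H')>0$ such that
$$N_i(H')=(1+o(1))\,\gamma\,(w/p)^{i/2}/i!$$
for all $i\le\deg Q$ with $i\equiv w\pmod 2$. The measure of the class is therefore
$$\sum_{j\ge t}\beta_j\,j!\,(p/n)^{j/2}N_{j-t}(H')=\gamma\,(p/n)^{t/2}\Big(Q^{(t)}\big(\sqrt{w/n}\big)+o(1)\Big)>0.$$

The same calculation for $G$ itself gives $y(1)>0$ and $y(u)/y(1)=Q'(1)/Q(1)+o(1)\le2\sigma+o(1)$. Since $\sigma$ is arbitrary, (1) completes the proof. $\square$

The second solution subtracts from a random near-perfect matching a small multiple of a thinned copy of it.

**Proposition 4.3** *If $k\le(p-\varepsilon)n$ then $\mathrm{LP}_k(G)=n/2-o(1)$.*

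**Proof:** Let $K$ be the constant of Lemma 4.1 for $\eta=\varepsilon/3$, and fix a small $q>0$. We use three kinds of nonnegative measure.

- $\mu$ is the uniform distribution on the near-perfect matchings of $G$.
- $\mu_q$ is obtained from $\mu$ by deleting each edge independently with probability $q$.
- $\nu(M)=\exp(-n)\,n^{-|M|}$ for every matching $M$. Its total mass is at most $\exp(-n/2)$.

Put
$$y=\mu-\alpha\mu_q+n^{-2}\mu_{q/2}+\nu,\qquad\alpha=\frac{\exp(-2qK)}{qn}.$$
Since $\mu_q(u)=1+q(n-1)$, we have $y(1)=1-o(1)$ and $y(u)\le2qK+o(1)$. As $q$ is arbitrary, by (1) it suffices to show that $y(f)\ge0$ for every level-$k$ constraint $f$.

If $f=x_{I,J}s_v$, we may assume that no edge of $J$ meets $v$, and we let $J'$ be $J$ together with the star of $v$. If $f=x_{I,J}$, let $J'=J$. In both cases $|J'|\le2n$ and
$$\mu_q(f)=\frac{(1-q)^{|I|}}{N_1(G)}\sum_Mq^{|M\cap J'|},\tag{9}$$
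where $M$ ranges over the near-perfect matchings of $G-V(I)$.

*Case 1: $|I|\le\varepsilon n/4$.* The graph $H=G-V(I)-J$ has minimum degree at least
$$(p-o(1))n-(k+1)-|I|\ge\varepsilon n/2.$$
Let $H^\circ$ be obtained from $H$ by restoring each deleted edge independently with probability $q$. By Lemma 4.1(i), each restored edge multiplies $N_1(H)$, and likewise $N_0(H-v)$, by at most $1+K/n$. Since $|J|\le n$,
$$\mathbb E\,N_1(H^\circ)\le\exp(qK)N_1(H),\qquad\mathbb E\,N_0(H^\circ-v)\le\exp(qK)N_0(H-v).$$

If $f=x_{I,J}$, the sum in (9) equals $\mathbb E\,N_1(H^\circ)$. Hence $\mu_q(f)\le\exp(qK)\mu(f)$.

If $f=x_{I,J}s_v$, the sum is at most $\mathbb E\,[N_0(H^\circ-v)+qN_1(H^\circ)]$. Since $\deg_Hv\le(p+o(1))n$, Lemma 4.1(iii) gives $N_1(H)\le(1+o(1))\,n\,N_0(H-v)$. As $\mu(f)=N_0(H-v)/N_1(G)$, we obtain
$$\mu_q(f)\le\exp(qK)\big(1+(1+o(1))qn\big)\mu(f).$$
For both types of constraint, $\alpha\mu_q(f)\le\mu(f)$ when $n$ is large.

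*Case 2: $|I|>\varepsilon n/4$.* Fix $\sigma>0$ with $\sigma\log(2/q)\le q\varepsilon/16$. Split the sum in (9) according to whether $|M\cap J'|\le\sigma n$.

For a term with $|M\cap J'|\le\sigma n$, the ratio of its contributions to $\mu_q(f)$ and to $\mu_{q/2}(f)$ is at most
$$\exp(-q|I|/2)\,2^{\sigma n}\le\exp(-q\varepsilon n/16).$$
So these terms contribute at most $n^{-2}\mu_{q/2}(f)$ to $\alpha\mu_q(f)$.

The number of other terms is at most $4^nn^{(n+1)/2-|I|-\sigma n}$. To see this, choose $M\cap J'$ first and then the rest of $M$.

We claim that $N_1(G)\ge n^{n/2-o(n)}$. For fixed $\tau>0$, a random odd set $S$ of about $\tau n$ vertices contains, with high probability, at least $p\tau n/2$ neighbors of every vertex. All its supersets then induce $(p\tau/2)$-full graphs. Removing the vertices outside $S$ two at a time and using Lemma 4.1(i) gives $N_1(G)\ge(\Omega_\tau(n))^{(n-|S|)/2}$. Since $\tau$ is arbitrary, the claim follows.

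Hence the other terms contribute at most $n^{-|I|-\sigma n+o(n)}\le\nu(I)\le\nu(f)$.

In both cases $y(f)\ge0$. $\square$

**Proof of Theorem 1.3:** Part (i) is Proposition 4.2 when $p\le1/2$, and Proposition 4.3 when $p>1/2$. Part (ii) is Theorem 1.1(i) with $D=pn$ and $\lambda=O(\sqrt n)$. $\square$

## Appendix

### Proofs omitted from the main text

**Proof of Lemma 2.2:** Let $H$ be the subgraph, and put $b=2\lambda/p$. By (2), any two disjoint sets of size at least $b$ are joined in $G$ by at least $\lambda b=2\lambda^2n/D\ge2n$ edges. So any two such subsets of $V(H)$ are joined by an edge of $H$.

Suppose that every matching of $H$ misses at least two vertices. By the Tutte-Berge formula, there is a set $X$ such that $H-X$ has at least $|X|+2$ components. Let $Y$ be the union of all these components except a largest one. Then $|Y|>|X|$.

We claim that $|Y|<3b$. If the largest component has at least $b$ vertices, then $|Y|<b$. Otherwise all components have fewer than $b$ vertices. If $|Y|\ge3b$, we could then split $Y$ into two unions of components, each of size at least $b$, which is impossible.

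Thus $|X\cup Y|<6b$, and by (2) the graph $G[X\cup Y]$ has average degree at most $6pb+\lambda=13\lambda$. But $Y$ makes up more than half of this set, and each vertex of $Y$ has more than $26\lambda$ neighbors in it. This is a contradiction. $\square$

**Proof of Lemma 2.3:** Select each vertex independently with probability $120\lambda/D$. Every vertex has at least $60\lambda$ selected neighbors in expectation. By Chernoff's bound, it has at most $26\lambda$ with probability at most $\exp(-7\lambda)\le\lambda^{-2}\le1/D$. For each vertex where this happens, add $\lfloor26\lambda\rfloor+1$ of its neighbors to the selected set.

The resulting set has expected size at most $150\lambda n/D$. Fix an outcome of at most this size, and add one vertex if necessary to make it even. Every vertex of $G$ has more than $26\lambda$ neighbors in this set $R$. So Lemma 2.2 applies to $G[R']$ for every $R'\supseteq R$. $\square$

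**Proof of Lemma 4.1:** Positivity of $N_j(H)$ follows from Lemma 2.2. Let $F$ be the adjacency matrix of $H$, and write $F=pU+\Delta$, where $\|\Delta\|=O(\sqrt n)$. Put $d_a=\deg_Ha$. For a matching $M$, let $\Pi_M$ be its adjacency matrix, and let
$$\Gamma_M=\Pi_MF\,\Pi_MF\,\Pi_M .$$
The entries of $\Gamma_M$ lie in $[0,n]$.

Fix distinct vertices $a,b$. We count pairs consisting of a matching $M'$ of $H-a-b$ that misses $j$ of its vertices, and an $M'$-augmenting path $a,t,t',r,r',b$ in $H$.

For a given $M'$, the number of such paths is $(F\Pi_{M'}F\Pi_{M'}F)_{ab}-O(n)$, where the error accounts for walks with $tt'=rr'$. Columns $a$ and $b$ of $\Pi_{M'}F$ are 0-1 vectors with $d_a-O(1)$ and $d_b-O(1)$ ones. Substituting $pU+\Delta$ for the middle factor $F$ shows that the number of paths is $pd_ad_b+O(n^{3/2})$.

Augmenting along the path produces a matching $M$ of $H$ that misses $j$ vertices, covers $a$ and $b$, and does not contain $ab$. Given such an $M$, the vertices $t$ and $r'$ are the partners of $a$ and $b$. The ordered edge $t'r\in M$ can then be chosen in $(\Gamma_M)_{ab}-O(1)$ ways. If $M$ misses $a$ or $b$, then $(\Gamma_M)_{ab}=0$. Hence
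$$(1+o(1))\,p\,d_ad_b\,N_j(H-a-b)=\sum_{M:\ ab\notin M}\big((\Gamma_M)_{ab}+O(1)\big),\tag{10}$$
where $M$ ranges over matchings of $H$ that miss $j$ vertices. Part (i) follows because $d_a,d_b\ge\eta n$.

Let $\phi$ be the vector with entries $1/d_a$. By (8), all but $o(n)$ vertices have degree $pw+o(n)$. Since every degree is at least $\eta n$, we get $\sum_a\phi_a=1/p+o(1)$ and $\|\phi\|=O(n^{-1/2})$.

For (ii), divide (10) by $d_ad_b$ and sum over ordered pairs of distinct vertices. The left side becomes $(1+o(1))\,p(j+1)(j+2)N_{j+2}(H)$. On the right, each $M$ contributes $\phi^T\Gamma_M\phi+O(1)$. Since $\|F\Pi_MF-p^2(w-j)U\|=O(n^{3/2})$, this contribution is $w+o(n)$. This proves (ii).

For (iii), take $j=1$ and $a=v$, divide (10) by $d_b$, and sum over $b\neq v$. Applying (ii) to $H-v$, the left side becomes
$$(1+o(1))\,p\,d_v\cdot2N_2(H-v)=(1+o(1))\,d_v\,w\,N_0(H-v).$$
On the right, each $M$ contributes $(\Gamma_M\phi)_v+O(1)$. The first term is zero if $M$ misses $v$. If $M$ matches $v$ to $t$, it equals $(F\Pi_MF\Pi_M\phi)_t$, and substituting $pU+\Delta$ for the second factor $F$ shows that this is $d_t+o(n)$.

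By (i), each $t$ is the partner of $v$ in at most a $K/n$ fraction of the near-perfect matchings. The $o(n)$ vertices of atypical degree are therefore negligible, and the right side equals
$$pw\big(N_1(H)-N_0(H-v)\big)+o(n)\,N_1(H).$$
Comparing the two sides and using $d_v\ge\eta n$ proves (iii). $\square$
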